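# Large Learning Rates at Every Depth: Convergence and Balancing up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Zhao and Tao proved that gradient descent (GD) on a two-factor scalar factorization converges and balances its factors for learning rates up to about $4/L$, where $L$ is the initial sharpness. They left deep networks open. We prove convergence and balancing for scalar-target linear networks of every depth $N$ and all widths, from almost every initialization $w_0$. The learning rate may be as large as $(2-o(1))(N/\|w_0\|^2)^{N-1}$ for large $\|w_0\|$, and the constant $2$ is optimal. Near suitable unbalanced minima this rate is $4.5/L$ at depth three and approaches $2e/L$ as the depth grows. The same threshold governs convergence for every homogeneous polynomial model with one output. We also treat deep rank-1 approximation of any invertible matrix.

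## 1 Introduction

A large learning rate can carry GD away from a sharp minimum and into a flatter one [9]. The loss need not decrease along the way, so the usual descent argument does not prove convergence. Wang, Chen, Zhao and Tao [15] obtained a global result for the objective $\frac12(\mu-x^\top y)^2$. If
$$h\le\min\Big\{\frac4{\|x_0\|^2+\|y_0\|^2+4\mu},\ \frac1{3\mu}\Big\},\tag{1}$$
then almost every trajectory converges to a global minimum with $\|x\|^2+\|y\|^2\le 2/h$. Liang and Montúfar [10] later found the exact convergence region of that problem.

Both analyses use a feature of depth two: the pair $(x^\top y,\ \|x\|^2+\|y\|^2)$ obeys a closed recursion. We study the deep problem, where the output and the norm no longer do:
$$\min_w f(w)=\tfrac12\big(\mu-p(w)\big)^2,\qquad p(w)=W_N\cdots W_1 .\tag{2}$$
Here $\mu>0$, $w=(W_1,\dots,W_N)$, $W_i\in\mathbb R^{d_i\times d_{i-1}}$ and $d_0=d_N=1$. The hidden widths are arbitrary. GD is the iteration $w_{k+1}=w_k-h\nabla f(w_k)$. We ask two questions.

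> *How large a learning rate does the norm of the initialization allow at depth $N$?*
>
> *Does GD still select flat, balanced minima at that rate?*

**Theorem 1.1** (Simplified version of Theorems 3.1 and 3.2). *Let $c_2=2$ and $c_N=20$ for $N\ge3$. Fix $h>0$. For almost every $w_0$ satisfying*
$$h\le 2\Big(\frac{\|w_0\|^2}{N}+c_N\,\mu^{2/N}\Big)^{1-N},\tag{3}$$
*GD for (2) converges at a linear rate to a global minimum at which*
$$\sum_{i=1}^N\|W_N\cdots W_{i+1}\|^2\,\|W_{i-1}\cdots W_1\|^2<\frac2h .$$

For $N=2$, (3) is the first bound in (1), so this statement contains the main theorem of [15]. Convergence in that case comes from [10]. Our contribution is the theorem for all $N\ge3$, with constants independent of the widths, together with a matching divergence result.

Section 2 gives background. Section 3 treats (2), and Section 4 treats rank-1 approximation. Section 5 covers general homogeneous models and shows that the threshold is sharp. Section 6 discusses limitations. The proofs are in the appendices.

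## 2 Background and Related Work

**Notations.** We regard $w$ as a vector in $\mathbb R^D$ and put $s(w)=\|w\|^2/N$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The GD map is $F(w)=w-h\nabla f(w)$, its Jacobian is $F'$, and $\Delta$ is the Laplacian. Sharpness means the largest eigenvalue of $\nabla^2f$. Exceptional null sets may depend on $h$, and linear rates may depend on the trajectory.

**Sharp and flat minima in (2).** Define the forward and backward signals by $a_i=W_i\cdots W_1$ and $b_i=(W_N\cdots W_{i+1})^\top$, with $a_0=b_N=1$. The *imbalance* at hidden layer $i$ is
$$\mathcal I_i=\big\|\,\|a_{i-1}\|\,b_i-\|b_{i+1}\|\,a_i\,\big\|^2,\qquad 1\le i<N.$$
For $N=2$ this is the quantity $\|x-y\|^2$ of [15].

**Proposition 2.1.** *At every point, $\|\nabla p\|^2\ge N|p|^{2-2/N}$. At a global minimum, the sharpness equals*
$$\|\nabla p\|^2=\sum_{i=1}^N\|a_{i-1}\|^2\|b_i\|^2\ \ge\ N\mu^{2-2/N}+\max_i\mathcal I_i .$$

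The value $N\mu^{2-2/N}$ is the known minimal sharpness [14]. Thus a nearly flattest minimum is nearly balanced at every layer.

**Large learning rate.** If $\|\nabla^2f\|\le L$ along a trajectory, each step with $h<2/L$ is a descent step. A minimum of sharpness $L$ is unstable when $h>2/L$. Our results include initializations arbitrarily close to such unstable minima.

**Related work.** The closest results are [15] and [10]. Moon [13] recasts the certificate of [10] and extends it to several rank-1 problems with two factors.

For deep linear networks, Nguegnang, Rauhut and Terstiege [16] prove convergence with steps small enough to give descent. Kreisler et al. [8] study networks of width one. They show that the sharpness of the gradient-flow solution decreases along GD in a region where it is at most $2\sqrt2/h$. MacDonald and Vidal [11] give a large-step theory for deep factorizations that is local near flat minima. We know of no earlier global theorem in the range (3) for $N\ge3$.

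We borrow several ideas. The division into two phases follows [15]. The weight norm is used to control large steps in [15] and, for quadratic models, by Meltzer, Chen and Liu [12]. The approximate conservation of differences of layer norms comes from [7]. Lemma B.5 uses the self-stabilization mechanism of Damian, Nichani and Lee [6].

## 3 Overparameterized deep scalar factorization

We state a form of the theorem that also accommodates layers of very different sizes.

**Theorem 3.1** (Convergence). *Let $N\ge3$. Choose a set $I$ of $m\ge2$ layers, a number $\sigma\ge20\mu^{2/N}$, and numbers $\sigma_j\ge\sigma$ for $j\notin I$. Put $\beta=8N\mu\sigma^{1-N/2}$, and let*
$$h\le\frac{2}{\sigma^{m-1}\prod_{j\notin I}\sigma_j}.$$
*Then GD for (2) converges from every initialization satisfying*
$$\frac1m\sum_{i\in I}\|W_i\|_F^2\le\sigma-\beta,\qquad \|W_j\|_F^2\le\sigma_j-\beta\quad(j\notin I).$$
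*For almost every such initialization, the limit is a global minimum and the convergence is linear.*

Since $\beta\le20\mu^{2/N}$, taking all layers in $I$ gives (3).

Other choices help when the layers are uneven. Consider any width-one minimum of sharpness $L$ with $|W_1|\le|W_2|\le\dots\le|W_N|$. Take $I=\{1,2\}$, $\sigma=\frac12(W_1^2+W_2^2)+20\mu^{2/N}$ and $\sigma_j=W_j^2+20\mu^{2/N}$. As $W_2^2/\mu^{2/N}\to\infty$, the theorem allows $h=(4-o(1))/L$ near this minimum, however large the other layers are.

**Theorem 3.2** (Balancing). *For almost every initialization in Theorem 3.1, the limit satisfies*
$$\sum_{i=1}^N\|a_{i-1}\|^2\|b_i\|^2<\frac2h,\qquad \max_i\mathcal I_i<\frac2h-N\mu^{2-2/N}.$$

When the large layers have equal size, depth permits learning rates beyond $4/L$.

**Corollary 3.3** (From sharp to flat). *Let $N\ge3$ and $0<C<2\big(\frac N{N-1}\big)^{N-1}$. Let $z_t$ be a global minimum whose nonzero weights lie on one input–output path and equal $\mu t^{1-N},t,\dots,t$. Let $L$ be its sharpness. For all large $t$, GD with $h=C/L$ converges from almost every point of a neighborhood of $z_t$ to a global minimum of sharpness less than $2L/C$.*

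The upper limit for $C$ is $4.5$ at $N=3$ and increases to $2e$.

**Technical Overview.** Write $r=\mu-p$. Homogeneity gives
$$s(w_{k+1})-s(w_k)=2h\mu r_k-h\big(2-h\|\nabla p(w_k)\|^2/N\big)r_k^2 .$$
The last term dissipates the norm whenever $h\|\nabla p\|^2<2N$. The difficulty is the term linear in $r_k$, which dominates near the minima.

In Phase 1, the residual or $h\|\nabla p\|^2$ is bounded away from zero. Summation by parts turns the linear terms into small boundary terms and a quadratic error, which the dissipation absorbs. If Phase 1 never ends, then $\sum r_k^2<\infty$ and the iterates converge. Otherwise GD enters Phase 2, where the residual is monotone and the remaining path has finite length. Finally, a volume estimate excludes saddles, including those with zero Hessian.

## 4 Rank-1 approximation of invertible $A$ (an under-parameterized case)

The second convergence theorem of [15] concerns rank-1 approximation of $\mu I$ by two factors. We allow any depth $N\ge2$ and any invertible $A\in\mathbb R^{n\times n}$:
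$$\min\ \tfrac12\|A-x_Nx_{N-1}\cdots x_2\,x_1^\top\|_F^2,\qquad x_1,x_N\in\mathbb R^n,\quad x_2,\dots,x_{N-1}\in\mathbb R.\tag{4}$$

**Theorem 4.1** (Convergence and balancing). *For each $\delta\in(0,1)$ there is $c=c(N,n,\delta)>0$ such that GD for (4) converges whenever*
$$h\,s(w_0)^{N-1}\le2-\delta\qquad\text{and}\qquad h\|A\|^{2-2/N}\le c.$$
*For almost every such $w_0$, the limit is a global minimum and satisfies $\|A\|^2\sum_i\|x_i\|^{-2}\le2/h$.*

No spectral gap is needed, and $c$ does not depend on the condition number of $A$. For $N=2$, the last inequality reads $\|x_1\|^2+\|x_2\|^2\le2/h$.

## 5 General homogeneous models

Now let $p$ be any homogeneous polynomial of degree $N\ge2$, normalized by $\max_{s(w)=1}|p(w)|=1$, and let $f=\frac12(\mu-p)^2$. The network in (2) has this normalization. After scaling, the class also includes diagonal networks, tensor networks and bias-free networks with monomial activations, each evaluated on one sample.

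**Theorem 5.1.** *There is a constant $C_p$ with the following property. If*
$$\sigma\ge C_p\mu^{2/N},\qquad h\le2\sigma^{1-N},\qquad s(w_0)\le\sigma-8N\mu\sigma^{1-N/2},$$
*then GD converges. For almost every such $w_0$, either $\nabla p=0$ at the limit, or the convergence is linear and the limit is a global minimum of sharpness less than $2/h$. If $\Delta p\equiv0$, in particular if $p$ is multilinear, the second alternative holds almost everywhere.*

**Theorem 5.2** (Optimality). *Suppose $h\sigma^{N-1}(1-\mu\sigma^{-N/2})>2$. Then there is a point $z$ with $s(z)=\sigma$ such that every neighborhood of $z$ contains a set of positive measure on which GD is unbounded.*

Let $h^*(\sigma)$ be the supremum of the learning rates for which GD converges almost everywhere on $\{s\le\sigma\}$. For each fixed $p$ and $\mu$, the two theorems give
$$h^*(\sigma)=2\sigma^{1-N}\big(1+O(\mu\sigma^{-N/2})\big)\qquad(\sigma\to\infty).$$

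## 6 Conclusion and Discussion

Convergence and balancing under large learning rates persist at every depth. For one-output polynomial models, the degree of homogeneity determines the leading term of the best norm-based threshold. Univariate least-squares regression with nonzero optimal slope reduces to (2) up to a sign, a positive factor and an additive constant. Our results therefore extend the regression example of [15] to deep linear networks.

The threshold is optimal over a ball, and individual initializations may tolerate larger rates. In particular, Frobenius norms give conservative bounds for wide random layers. We have not optimized the constant $20$, and the constants $c$ and $C_p$ are not explicit.

We do not treat ReLU networks, or matrix targets with wide hidden layers. Results for several outputs need structure beyond multilinearity: the loss $(x_1y_1)^2+(x_1y_2-1)^2+(x_2y_1-1)^2$ has no global minimizer.

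# Supplementary Materials

## A Proof of Proposition 2.1

The gradient in layer $i$ is $b_ia_{i-1}^\top$. Its norm is $\gamma_i=\|a_{i-1}\|\|b_i\|$. Since $p=b_l^\top a_l$ for every $l$,
$$\prod_{i=1}^N\gamma_i=\prod_{l=1}^{N-1}\|a_l\|\|b_l\|\ge|p|^{N-1}.$$
The AM–GM inequality gives the first claim.

At a global minimum, $\nabla^2f=\nabla p\nabla p^\top$. Put $t=\mu\|a_{i-1}\|\|b_{i+1}\|$, so that $\mathcal I_i=\gamma_i^2+\gamma_{i+1}^2-2t$. Then
$$\|\nabla p\|^2-\mathcal I_i=2t+\sum_{l\ne i,i+1}\gamma_l^2\ge N\Big(t\prod_{l\ne i,i+1}\gamma_l\Big)^{2/N}.$$
The expression in parentheses equals $\mu\prod_{1\le l<N,\,l\ne i}\|a_l\|\|b_l\|$, which is at least $\mu^{N-1}$. ∎

## B Proof of Theorems 1.1, 3.1, 3.2, 5.1 and Corollary 3.3

Replacing $(w,h)$ by $(\mu^{-1/N}w,\ \mu^{2-2/N}h)$, we assume $\mu=1$. Put
$$r=1-p,\qquad q=h\|\nabla p\|^2 .$$
A subscript $k$ denotes evaluation at $w_k$. We use one setting for all the theorems.

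**(H1)** The variables are split into blocks $w^{(j)}$. The nonzero polynomial $p$ is homogeneous of degree $m_j\ge1$ in block $j$, with $m_1\ge2$ and $\sum m_j=N$. With $s_j=\|w^{(j)}\|^2/m_j$, it satisfies $p^2\le\prod s_j^{m_j}$.

**(H2)** We have $\sigma_j\ge\sigma_1=\sigma\ge20$ and $h\le2\sigma/\Pi$, where $\Pi=\prod\sigma_j^{m_j}$. Define
$$\Omega=\{s_j\le\sigma_j\text{ for all }j\},\qquad\tau=\sigma^{1-N/2},\qquad\varepsilon=2(N-1)\sigma^{-N/2}.$$

**(H3)** There are $c>0$ and $\theta\in(0,1)$ such that, with $\ell=\frac85\int_{-2}^4\frac{dt}{c|t|^\theta}$, the bounds
$$\|\nabla p\|\ge c|p|^\theta,\qquad h\|\nabla^2p\|\le\tfrac19$$
hold within distance $\ell+1$ of $\Omega$.

Note that $h\le2\sigma^{1-N}\le\frac1{10}$ and $\varepsilon\le\frac1{10}$. If $N\ge3$, then $\varepsilon\le\frac1{20}$.

**Theorem B.1** (Main). *Assume (H1)–(H3), and $s_j(w_0)\le\sigma_j-8N\tau$ for all $j$. Then GD converges to a point $z$, and one of the following holds:*

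- *(a) $r_k=0$ for some $k$;*
- *(b) $p(z)=1$, $q(z)<2$, and the convergence is linear;*
- *(c) $\nabla p(z)=0$, and the trajectory has finite length.*

*Case (a) occurs only on a null set. So does (c) if $\Delta p\equiv0$.*

*Proof.* Let $\mathcal T=\{q+|r|/3\le1\}$. If the trajectory meets $\mathcal T$, its first point there lies in $\Omega$ by Lemma B.3. Lemma B.4 then gives finite length, and hence convergence to a critical point.

Otherwise, Lemma B.3 shows that the trajectory stays in $\Omega$ and $\sum r_k^2<\infty$. It therefore accumulates at a point with $p=1$. Euler's identity gives $\nabla p\ne0$ there, so this point is Morse–Bott. Lemma C.1 gives convergence.

In both cases $h\|\nabla^2p(z)\|\le\frac19$, so Lemma B.5 yields the three alternatives.

The matrix $F'(0)=I+h\nabla^2p(0)$ is invertible, so Lemma C.3 applies. Part (i) excludes (a). In case (c), Euler's identity gives $r(z)=1$. If $\Delta p\equiv0$, then $\Delta f=\|\nabla p\|^2\le C\|\nabla f\|$ near $z$. In particular $\nabla^2f(z)$ has trace zero, so it either has a negative eigenvalue or vanishes. Parts (ii) and (iii) cover these two possibilities. ∎

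*Proof of Theorems 3.1 and 3.2.* Let the layers in $I$ form block 1, and let every other layer be a block of its own. Then (H1) follows from AM–GM, and (H2) is assumed.

By Proposition 2.1 we may take $c=\sqrt N$ and $\theta=1-1/N$. For $N\ge3$,
$$\ell+1=\tfrac85\sqrt N\,(2^{1/N}+4^{1/N})+1\le5.2\sqrt N .$$
Within this distance of $\Omega$, Lemma B.2 gives
$$h\|\nabla^2p\|\le\frac{2(N-1)}\sigma\Big(\frac1{\sqrt\sigma}+\frac{5.2}\sigma\Big)^{N-2}\le\frac{(N-1)2^{2-N}}{10}\le\frac1{10}.$$
Thus (H3) holds. Since $\Delta p\equiv0$, case (b) holds almost everywhere. Proposition 2.1 gives the bound on $\mathcal I_i$. ∎

*Proof of Theorem 1.1 and Corollary 3.3.* For $N\ge3$, take all layers in $I$ and $\sigma=(2/h)^{1/(N-1)}$, and use $8N\tau\le20$.

For $N=2$, put $S=\|w_0\|^2$; we may assume $S>0$. Theorem 1 of [10] states that, if $h<1$, GD converges to a global minimum from almost every point with
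$$S+\sqrt{S^2+16r_0}<8/h .$$
Condition (3) gives $h<1$ and $8/h\ge2S+8$. The left side is at most $2S+4$, because $r_0\le1+S/2$. Since $\|\nabla^2p\|=1$, Lemmas C.3(i) and B.5 give the remaining claims.

For the corollary, $L\sim t^{2N-2}$ and $s(z_t)\sim\frac{N-1}Nt^2$. Hence (3) holds strictly at $z_t$ for large $t$, and therefore on a neighborhood of $z_t$. ∎

*Proof of Theorem 5.1.* Use a single block. By Euler's identity, $p$ vanishes at its critical points. The Łojasiewicz gradient inequality [17] states that, near each zero of an analytic function $p$, one has $\|\nabla p\|\ge c_0|p|^\theta$ for some $c_0>0$ and $\theta\in(0,1)$. By compactness, one pair $(c_0,\theta)$ works on all of $\{s\le4\}$.

By homogeneity, the inequality holds on $\{s\le4\sigma\}$ with $c=c_0\sigma^{(N(1-\theta)-1)/2}$. Hence $\ell=o(\sqrt\sigma)$. For large $\sigma$ we have $\ell+1\le\sqrt{N\sigma}$ and $2^{N-2}\varepsilon\le\frac19$. Lemma B.2 with $t=1$ then gives (H3), and Theorem B.1 applies. ∎

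### One-step estimates

**Lemma B.2.** *We have $\|\nabla_jp\|^2\le m_js_j^{m_j-1}\prod_{l\ne j}s_l^{m_l}$. Within distance $t\sqrt{N\sigma}$ of $\Omega$, we have $h\|\nabla^2p\|\le\varepsilon(1+t)^{N-2}$.*

*Proof.* Banach's theorem [3] says that a homogeneous polynomial on Euclidean space has the same norm as its symmetric multilinear form. So if $P$ has degree $m$ and $|P(v)|\le C\|v\|^m$, then
$$\|\nabla P(v)\|\le Cm\|v\|^{m-1},\qquad\|\nabla^2P(v)\|\le Cm(m-1)\|v\|^{m-2}.$$
Applying this to block $j$ gives the first claim.

For the second, put $y^{(j)}=w^{(j)}/\sqrt{\sigma_j}$. Then $p(w)=\sqrt\Pi\,p(y)$ and $\|y\|\le(1+t)\sqrt N$. Weighted AM–GM gives $|p(v)|\le N^{-N/2}\|v\|^N$ for all $v$. Therefore
$$\|\nabla^2p(w)\|\le\frac{\sqrt\Pi}{\sigma}(N-1)(1+t)^{N-2}.$$
Multiply by $h\le2\sigma/\Pi$ and use $\Pi\ge\sigma^N$. ∎

Euler's identity in block $j$ gives
$$s_j(w_{k+1})-s_j(w_k)=h\,(2r_k-\kappa_{j,k}r_k^2),\qquad \kappa_j=2-h\|\nabla_jp\|^2/m_j .\tag{5}$$
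The residual satisfies $r_{k+1}=(1-\lambda_k)r_k$, where $\lambda$ is the polynomial
$$\lambda(w)=h\int_0^1\big\langle\nabla p\big(w+t\,hr(w)\nabla p(w)\big),\nabla p(w)\big\rangle\,dt .$$
Suppose $h\|\nabla^2p\|\le\varepsilon'$ on the segment $[w_k,w_{k+1}]$, and put $u=\varepsilon'|r_k|$. For every $v$ on that segment, the mean value inequality gives the first bound below, and integration gives the second:
$$\|\nabla p(v)-\nabla p(w_k)\|\le u\|\nabla p(w_k)\|,\qquad|\lambda_k-q_k|\le\tfrac12uq_k .\tag{6}$$

### Phase 1: $q+|r|/3>1$

**Lemma B.3.** *Let $w_0$ be as in Theorem B.1. If $w_0,\dots,w_{K-1}\notin\mathcal T$, then for every $j$,*
$$s_j(w_K)+h\varepsilon\sum_{k<K}r_k^2\le s_j(w_0)+9\tau .\tag{7}$$
*In particular, $w_K$ lies in $\Omega_0=\{s_j\le\sigma_j-6(N-1)\tau\text{ for all }j\}$.*

*Proof.* The last claim follows from (7), since $8N-9\ge6(N-1)$. The case $K=0$ is trivial. By induction, assume $w_0,\dots,w_{K-1}\in\Omega_0$.

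*Dissipation.* On $\Omega_0$ we have $s_1\le(1-3\varepsilon)\sigma$. Since $m_1\ge2$, each gradient bound in Lemma B.2 contains a factor $s_1$. Hence $h\|\nabla_jp\|^2/m_j\le2(1-3\varepsilon)$, that is, $\kappa_j\ge6\varepsilon$.

If $q<1$, then also $\kappa_j\ge2-1/m_j$. This is at least $1$, and it equals $\frac32$ when $N=2$. Our bounds on $\varepsilon$ therefore give
$$\kappa_{j,k}\ge6\varepsilon+\tfrac23\mathbf 1_{\{q_k<1\}}\qquad(k<K).\tag{8}$$
By (5), one step increases $s_j$ by at most $h/(6\varepsilon)\le\tau$. Thus $w_K\in\Omega$. As $\Omega$ is convex, (6) holds with $\varepsilon'=\varepsilon$ for all $k<K$.

*The linear terms.* Put $\alpha_k=\max\{1,\sqrt{q_k}\}$ and $\varphi_k=\alpha_k^{-2}$. By (6), $|\alpha_{k+1}-\alpha_k|\le\varepsilon|r_k|\alpha_k$. Hence
$$|\varphi_{k+1}-\varphi_k|\le2|\alpha_{k+1}^{-1}-\alpha_k^{-1}|\le2\varepsilon|r_k| .$$
Summation by parts and $2|r_{k-1}r_k|\le r_{k-1}^2+r_k^2$ give
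$$\begin{aligned}\sum_{k<K}\varphi_k(r_k-r_{k+1})&=\varphi_0r_0-\varphi_{K-1}r_K+\sum_{k=1}^{K-1}(\varphi_k-\varphi_{k-1})r_k\\&\le|r_0|+|r_K|+2\varepsilon\sum_{k<K}r_k^2 .\end{aligned}$$
Now write
$$r_k=\varphi_k(r_k-r_{k+1})+\varphi_k(q_k-\lambda_k)r_k+(1-\varphi_kq_k)r_k .$$
The middle term is at most $\frac12\varepsilon r_k^2$, by (6). The last term vanishes if $q_k\ge1$. If $q_k<1$, it is at most $r_k^2/3$, because $w_k\notin\mathcal T$. Therefore
$$2\sum_{k<K}r_k\le2|r_0|+2|r_K|+\sum_{k<K}\big(5\varepsilon+\tfrac23\mathbf 1_{\{q_k<1\}}\big)r_k^2 .\tag{9}$$

On $\Omega$ we have $h|r|\le2\sigma(1+\sqrt\Pi)/\Pi\le2.1\tau$. Summing (5) and using (8) and (9) proves (7). ∎

### Phase 2: $q+|r|/3\le1$

**Lemma B.4.** *If $w_K\in\mathcal T\cap\Omega$, then all later iterates lie in $\mathcal T$, and $\sum_{k\ge K}\|w_{k+1}-w_k\|\le\ell$.*

*Proof.* Assume inductively that $w_k\in\mathcal T$ is within distance $\ell$ of $w_K$. We may assume $\nabla p(w_k)\ne0$, since otherwise the trajectory is constant from then on.

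The next step has length $|r_k|\sqrt{hq_k}\le3\sqrt h\le1$. By (H3), (6) holds with $u=|r_k|/9\le\frac13$. Thus
$$\tfrac56q_k\le\lambda_k\le q_k+\tfrac12u\le1 .$$
So the residual does not change sign, and $|r_k|-|r_{k+1}|\ge\frac56q_k|r_k|$. Moreover,
$$q_{k+1}-q_k\le u(2+u)q_k\le\tfrac7{27}q_k|r_k|\le\tfrac13\big(|r_k|-|r_{k+1}|\big),$$
so $w_{k+1}\in\mathcal T$.

Every $t$ between $p_k$ and $p_{k+1}$ is a value of $p$ on the segment. By (H3) and (6), $c|t|^\theta\le\frac43\|\nabla p(w_k)\|$. Consequently
$$\|w_{k+1}-w_k\|\le\frac65\,\frac{|p_{k+1}-p_k|}{\|\nabla p(w_k)\|}\le\frac85\Big|\int_{p_k}^{p_{k+1}}\frac{dt}{c|t|^\theta}\Big| .$$
The values $p_K,\dots,p_{k+1}$ are monotone and lie in $[-2,4]$. The total length so far is therefore at most $\ell$, which closes the induction. ∎

### Sharpness of the limit

**Lemma B.5.** *Let $p$ be a homogeneous polynomial of degree $N\ge2$. Suppose $w_k\to z$, where $p(z)=1$ and $h\|\nabla^2p(z)\|<1$. If no $r_k$ vanishes, then $q(z)<2$ and the convergence is linear.*

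*Proof.* We have $r_{k+1}/r_k\to1-q(z)$, and $q(z)>0$ by Euler's identity. Since $r_k\to0$, this forces $q(z)\le2$. If $q(z)<2$, the residuals and the step lengths decay geometrically. It remains to rule out $q(z)=2$.

Suppose $q(z)=2$. Near $z$, define
$$\alpha=\langle\nabla q,\nabla p\rangle/\|\nabla p\|^2,\qquad Q=q-2+\alpha r .$$
Then $\langle\nabla Q,\nabla p\rangle=O(|r|)$, and $v=\nabla Q(z)$ is the component of $\nabla q(z)$ orthogonal to $\nabla p(z)$.

We claim $v\ne0$. Otherwise $\nabla q=\alpha\nabla p$ at $z$, and Euler's identity gives $4(N-1)=N\alpha$, so $\alpha\ge2$. But $\nabla q=2h\nabla^2p\,\nabla p$ implies $|\alpha(z)|<2$.

Since $r_k+r_{k+1}=o(|r_k|)$, two steps of GD give
$$w_{k+2}-w_k=h(r_k+r_{k+1})\nabla p(w_k)-\tfrac h2r_k^2\,\nabla q(z)+o(r_k^2).$$
This displacement is $o(|r_k|)$, so Taylor's formula yields
$$Q_{k+2}-Q_k=-\big(\tfrac h2\|v\|^2+o(1)\big)r_k^2 .$$
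As $Q_k\to0$, we get $Q_k\ge\frac h4\|v\|^2\sum_{j\ge0}r_{k+2j}^2>0$ for large $k$. Since $r_{k+2}/r_k\to1$, it follows that $r_k^2=o(Q_k)$.

The polynomial $\lambda-q$ is divisible by $r$. Hence $\lambda=2+Q+\zeta r$ near $z$, for a smooth function $\zeta$. In particular, $r_k+r_{k+1}=-(Q_k+\zeta_kr_k)r_k=o(Q_k)$. So
$$\zeta_kr_k+\zeta_{k+1}r_{k+1}=\zeta_k(r_k+r_{k+1})+O(r_k^2)=o(Q_k).$$
For large $k$ we conclude that
$$\frac{r_{k+2}}{r_k}=(1+Q_k+\zeta_kr_k)(1+Q_{k+1}+\zeta_{k+1}r_{k+1})=1+(1+o(1))(Q_k+Q_{k+1})>1 .$$
This contradicts $r_k\to0$. ∎

## C Auxiliary lemmas on the limits of GD

In this appendix, $f$ is any nonconstant polynomial on $\mathbb R^D$. A critical point is *Morse–Bott* if the nearby critical set is a smooth manifold $S$ whose tangent spaces are the kernels of $\nabla^2f$.

**Lemma C.1.** *If $\sum\|\nabla f(w_k)\|^2<\infty$ and GD accumulates at a Morse–Bott point $z$, then $w_k\to z$.*

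*Proof.* Let $\mathsf P$ be the nearest-point projection onto $S$. On a neighborhood $V$ of $z$, it is smooth and $\|w-\mathsf P(w)\|\le C\|\nabla f(w)\|$. On $S$ we have $\mathsf P'\nabla^2f=0$, so $\mathsf P\circ F-\mathsf P$ vanishes there together with its derivative. After shrinking $V$,
$$\|\mathsf P(F(w))-\mathsf P(w)\|\le C\|\nabla f(w)\|^2\qquad(w\in V).$$
While the iterates from time $K$ remain in $V$, their distance from $w_K$ is therefore at most
$$2C\sup_{k\ge K}\|\nabla f(w_k)\|+C\sum_{k\ge K}\|\nabla f(w_k)\|^2 .$$
This bound and the step lengths tend to zero. If $K$ is large and $w_K$ is close to $z$, the trajectory cannot leave $V$. Letting $K\to\infty$ along a subsequence with $w_K\to z$ proves the claim. ∎

The next lemma is a standard cone estimate, in the spirit of the volume lemmas of [5].

**Lemma C.2.** *Let $B$ be a ball with center $y$ and radius $\rho$. Suppose $\|F'(y)\|=1+\eta$ with $\eta>0$, and $\|F'-F'(y)\|\le\eta/(4D)$ on $B$. Then*
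$$\operatorname{vol}\{w:F^k(w)\in B\text{ for }0\le k\le T\}\le(2\rho)^D\big(1+\tfrac\eta{2D}\big)^{-T}.$$

*Proof.* The moduli of the eigenvalues of the symmetric matrix $F'(y)$ miss some interval $(\alpha-\eta/D,\alpha)\subset[1,1+\eta]$. Split vectors orthogonally as $v=v^++v^-$, where $v^+$ belongs to the eigenvalues of modulus at least $\alpha$.

Suppose two points of $B$ differ by $v$, with $\|v^-\|\le\|v^+\|$. Their images differ by $\tilde v=F'(y)v+e$, where $\|e\|\le\frac\eta{2D}\|v^+\|$. Hence
$$\|\tilde v^+\|\ge\big(\alpha-\tfrac\eta{2D}\big)\|v^+\|\ge\|\tilde v^-\| .$$
The cone is thus preserved, and $v^+$ grows by a factor of at least $1+\frac\eta{2D}$. Each line parallel to an eigenvector of largest modulus meets the set in diameter at most $2\rho(1+\frac\eta{2D})^{-T}$. Fubini's theorem finishes the proof. ∎

Parts (i) and (ii) below are well known (compare [15, 18]). Part (iii) is needed because deep networks have saddles with zero Hessian.

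**Lemma C.3.** *Assume $\det F'\not\equiv0$. Each of the following occurs only for a null set of initializations.*

- *(i) Some iterate is a critical point.*
- *(ii) GD converges to a point $z$ with $\|F'(z)\|>1$.*
- *(iii) The trajectory has finite length and converges to a point $z$ with $\nabla^2f(z)=0$, near which $\Delta f\le C(\|\nabla^2f\|^2+\|\nabla f\|)$ for some $C$.*

*Proof.* Off the null set $\{\det F'=0\}$, the map $F$ is a local diffeomorphism. So preimages of null sets are null, and (i) follows.

For (ii), Lemma C.2 gives an open ball around $z$ in which only a null set of trajectories stays forever. Cover all such $z$ by countably many of these balls and take preimages.

For (iii), the same covering argument reduces the claim to a local one. It suffices to find an open ball $U$ around $z$ and $\ell_0>0$ such that
$$E=\{w:\text{the trajectory of }w\text{ stays in }U\text{ and has length at most }\ell_0\}$$
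is null.

*Step 1: the Jacobian.* Put $M=-h\nabla^2f$, $\eta=\max\{\lambda_{\max}(M),0\}$ and $d(w)=\|F(w)-w\|$. Near $z$,
$$\operatorname{tr}M\ge-C(\|M\|^2+d),\qquad\|M\|\le2D\eta-\operatorname{tr}M .$$
Choose $U$ so small that these hold on the doubled ball $2U$, together with $\|M\|\le\frac12$ and $C\|M\|\le\frac12$. Then $\|M\|\le4D\eta+2Cd$, and so
$$\log\det F'\ge\operatorname{tr}M-D\|M\|^2\ge-C_1(\eta^2+d)\quad\text{on }U.\tag{10}$$

Put $\rho(w)=\eta(w)/\Lambda$. Since $M$ is Lipschitz on $2U$, we can fix $\Lambda$ so large that, for all $w\in U$, the ball $B(w,3\rho(w))$ lies in $2U$ and $\|M-M(w)\|\le\eta(w)/(4D)$ on it. In particular, $\eta\le2\eta(w)$ on that ball.

If $\eta(w)>0$, let $T(w)\le\infty$ be the first $k$ with $\|F^k(w)-w\|>\rho(w)$. Otherwise put $T(w)=1$. For $m\ge1$, define
$$G_m=\{w\in U:\eta(w)T(w)>m\}.$$

*Step 2: $G_m$ is small.* By Vitali's lemma, $U\cap\{\eta>0\}$ is covered by countably many balls $B(y,\rho(y))$ whose concentric fifths are disjoint. Thus $\sum_y\rho(y)^D<\infty$.

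A point of $G_m\cap B(y,\rho(y))$ stays in $B(y,3\rho(y))$ for at least $\lfloor m/(2\eta(y))\rfloor$ steps. Applying Lemma C.2 and summing over $y$ gives
$$\operatorname{vol}G_m\le C_2e^{-m/(8D)}.\tag{11}$$

*Step 3: little volume is lost before $G_m$ is reached.* Let $w_0\in E$ and $w_0,\dots,w_{k-1}\notin G_m$. Cut time into consecutive blocks, where a block starting at $t<k$ has length $T(w_t)<\infty$. The sum of $\eta^2$ over that block is at most
$$4\eta(w_t)^2T(w_t)\le4m\Lambda\rho(w_t).$$
During the block the trajectory travels at least $\rho(w_t)$. Hence $\sum_{j<k}\eta(w_j)^2\le4m\Lambda\ell_0$.

Fix $\ell_0\le1$ with $4C_1\Lambda\ell_0\le1/(16D)$. Then (10) gives
$$\det(F^k)'(w_0)\ge J_m:=e^{-C_1-m/(16D)}.\tag{12}$$

*Step 4: disjoint images.* Since $\|M\|\le\frac12$, the map $F$ is injective on $U$, and each nonzero step within $U$ decreases $f$. Apart from critical points, $E$ is therefore the union of the sets
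$$E_a=\{w\in E:f(F(w))<a<f(w)\},\qquad a\in\mathbb Q .$$
The images $F^k(E_a)$, $k\ge0$, are pairwise disjoint. Indeed, if $F^k(w)=F^l(w')$ with $w,w'\in E_a$ and $k>l$, then $w'=F^{k-l}(w)$. This gives $f(w')<a$, a contradiction.

Consider first the points of $E_a$ that never reach $G_m$. By (12), each image of this set has at least $J_m$ times its volume. The images are disjoint subsets of $U$, so the set is null.

Sort the remaining points of $E_a$ by their first entrance time into $G_m$. Their images at these times are disjoint subsets of $G_m$. By (11) and (12),
$$\operatorname{vol}E_a\le J_m^{-1}\operatorname{vol}G_m\le C_2e^{C_1-m/(16D)}.$$
Letting $m\to\infty$ shows that $E_a$ is null. ∎

## D Proof of Theorem 4.1

Multiply $w$ by $h^{1/(2N-2)}$ and $A$ by $h^{N/(2N-2)}$. We may then assume $h=1$, $s(w_0)^{N-1}\le2-\delta$, and that $\epsilon=\|A\|$ is small. Write
$$\pi=x_N\cdots x_2x_1^\top,\qquad P=\prod_j\|x_j\|^2,\qquad P_i=\prod_{j\ne i}\|x_j\|^2,\qquad g=-\nabla f .$$
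In this appendix, $g_j$ is the component of $g$ in the factor $x_j$. Dropping a constant,
$$f=\tfrac12P-\langle A,\pi\rangle,\qquad|\langle A,\pi\rangle|\le\epsilon\sqrt P .$$
The product $\langle x_j,g_j\rangle=\langle A,\pi\rangle-P$ does not depend on $j$. So one step changes $\|x_i\|^2-\|x_j\|^2$ by exactly $\|g_i\|^2-\|g_j\|^2$.

Let $B=\{s^{N-1}\le2-\delta/2\}$. On $B$, Maclaurin's inequality gives $\sum P_i\le Ns^{N-1}\le N(2-\delta/2)$. We choose first $\nu>0$ and then $\epsilon<\nu$ sufficiently small. Constants in $O(\cdot)$ depend only on $N,n,\delta$. Put
$$\mathcal T=\{w\in B:P\le\nu^2,\ \max_iP_i\le1\}.$$

### Phase 1

Where $P_i>0$, define
$$\xi_i=\nabla_{x_i}\langle A,\pi\rangle/P_i,\qquad e_i=\xi_i-x_i,\qquad H_i=\tfrac12P_i\|\xi_i\|^2 .$$
Neither $\xi_i$ nor $H_i$ depends on $x_i$, and
$$f=\tfrac12P_i\|e_i\|^2-H_i,\qquad g_i=P_ie_i .\tag{13}$$

The compact sets $S_i=\{w\in B:x_i=0,\ P_i\ge1\}$ are disjoint. Fix smooth cutoffs $\chi_i$ that equal $1$ near $S_i$ and have disjoint compact supports in $\{P_i>\frac12\}$. On these supports, $\xi_i$ and its first two derivatives are $O(\epsilon)$. Define
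$$\Phi=s+\sum_i\chi_i\big(\|e_i\|^2-\|x_i\|^2-H_i\big)=s+O(\epsilon).$$
We claim that, for some $c_1>0$,
$$\Phi(w+g)-\Phi(w)\le-c_1\|g\|^2\qquad(w\in B\setminus\mathcal T).\tag{14}$$

Suppose first that $P>\nu^2$. The increment of $\Phi$ is
$$-P\Big(2-\frac1N\sum_iP_i\Big)+O(\epsilon)\le-\delta\nu^2/2+O(\epsilon).$$
Since $g$ is bounded on $B$, (14) follows for small $\epsilon$.

Otherwise $P\le\nu^2$ and $P_i>1$ for some $i$. Then $\|x_i\|\le\nu$ and $\|e_i\|\le\|g\|=O(\nu)$. The whole step therefore lies where $\chi_i=1$. Let $g'$ be the part of $g$ outside factor $i$. By (13), the new value of $e_i$ is $(1-P_i)e_i+O(\epsilon\|g\|)$, and $\nabla H_i=g'+O(\nu\|g\|)$. The three parts of $\Phi$ have the following increments:
$$\begin{aligned}
s-\|x_i\|^2:&\quad \|g\|^2/N-\|g_i\|^2,\\
\|e_i\|^2:&\quad (1-2/P_i)\|g_i\|^2+O(\nu\|g\|^2),\\
-H_i:&\quad -\|g'\|^2+O(\nu\|g\|^2).
\end{aligned}$$
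Their sum is
$$-\Big(\frac2{P_i}-\frac1N\Big)\|g_i\|^2-\Big(1-\frac1N\Big)\|g'\|^2+O(\nu\|g\|^2).$$
Since $2/P_i-1/N\ge\delta/(4N)$, this proves (14) for small $\nu$.

By induction, $s(w_k)\le s(w_0)+O(\epsilon)$ and $w_k\in B$ up to and including the first entrance into $\mathcal T$.

Suppose there is no entrance. Then $\sum\|\nabla f(w_k)\|^2<\infty$, and every accumulation point is critical. At a critical point $P=\langle A,\pi\rangle$, so $P\le\epsilon^2<\nu^2$. Hence some $P_i\ge1$ there, and at most one factor vanishes. Such critical points are Morse–Bott, as shown below, so Lemma C.1 gives convergence.

### Phase 2

Suppose $w_K\in\mathcal T$. We show by induction that each later step decreases $f$ by at least $\|g\|^2/4$.

Assume this holds up to time $k$. Then $-\epsilon^2/2\le f(w_k)\le f(w_K)\le\nu^2/2+\epsilon\nu$. Hence $\sqrt{P(w_k)}\le3\nu$, and the sum of $\|g\|^2$ over the steps taken since time $K$ is $O(\nu^2)$. So each difference $\|x_i\|^2-\|x_j\|^2$ has changed by $O(\nu^2)$. At both times, $\min_j\|x_j\|^2\le P^{1/N}=O(\nu^{2/N})$. Therefore each $\|x_j\|^2$ has changed by $O(\nu^{2/N})$.

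In particular, $w_k$ lies in a fixed bounded set and $\|g(w_k)\|=O(\nu)$. On the next segment, the diagonal blocks of $\nabla^2f$ are $P_iI$ with $P_i\le1+O(\nu^{2/N})$. The other blocks are $O(\sqrt P+\epsilon)=O(\nu)$. Thus $\|\nabla^2f\|\le\frac32$ on the segment, and the descent lemma closes the induction.

A bounded GD trajectory of a real analytic function has finite length if every step decreases the function by at least a fixed positive multiple of $\|\nabla f\|^2$ [1, 2]. This gives finite length and convergence.

### Critical points

*No factor vanishes.* The map to $(u,v)=(\|x_1\|x_2\cdots x_N,\ x_1/\|x_1\|)$ is a submersion into $\mathbb R^n\times\mathbb S^{n-1}$, and
$$f=\tfrac12\|u-Av\|^2-\tfrac12\|Av\|^2 .$$
The critical points of $\|Av\|^2$ on the sphere are Morse–Bott, and each nonmaximal one has a positive Hessian direction. So the critical point of $f$ is Morse–Bott. It is a global minimum or has a negative Hessian eigenvalue.

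*Exactly one factor $x_i$ vanishes.* Criticality gives $\xi_i=0$. Since $A$ is invertible, we must have $1<i<N$. The scalar $\xi_i$ is then a nonvanishing multiple of $x_N^\top Ax_1$, whose gradient is nonzero. Thus $\sqrt{P_i}\,e_i$ and $\sqrt{P_i}\,\xi_i$ are independent local coordinates, and $f=\frac12P_i(e_i^2-\xi_i^2)$. The point is Morse–Bott and has a negative Hessian eigenvalue.

*At least two factors vanish.* Such a limit arises only in Phase 2, so the trajectory has finite length. The Hessian has trace zero, so it has a negative eigenvalue or vanishes. Put $\omega=x_2\cdots x_{N-1}$ and $\omega_i=\partial\omega/\partial x_i$. The Hessian contains the blocks
$$\partial_{x_1}\nabla_{x_N}f=-\omega(A-2\pi),\qquad\partial_{x_i}\nabla_{x_N}f=-\omega_i(A-2\pi)x_1\quad(1<i<N).$$
Near the point, $A-2\pi$ has a bounded inverse. Hence $|\omega|$ and $|\omega_i|\|x_1\|$ are at most a constant times $\|\nabla^2f\|$. It follows that $\Delta f\le n\sum P_i\le C\|\nabla^2f\|^2$ nearby.

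Since $\|\nabla^2f(0)\|\le\epsilon<1$, Lemma C.3 applies. Almost every limit is therefore a global minimum with $\|F'\|\le1$. At such a minimum $P=\|A\|^2$, and the Rayleigh quotient of $\nabla^2f$ in the direction $(x_i/\|x_i\|^2)_i$ equals $P\sum_i\|x_i\|^{-2}$. This quantity is at most $2$. Undoing the scaling gives the stated bound. ∎

## E Proof of Theorem 5.2

Choose $v$ with $s(v)=1$ and $|p(v)|=1$. Lagrange multipliers and Euler's identity give $\nabla p(v)=p(v)v$. So GD from $z=\sqrt\sigma\,v$ has iterates $t_kv$, where
$$t_{k+1}=t_k\big(1+h\mu\,p(v)\,t_k^{N-2}-ht_k^{2N-2}\big).$$
Thus $|t_{k+1}/t_k|\ge h|t_k|^{N-2}(|t_k|^N-\mu)-1$. This lower bound exceeds $1$ at $k=0$ and increases with $|t_k|$, so $|t_k|\to\infty$.

It follows that $\log|t_{k+1}|=(2N-1)\log|t_k|+O(1)$. Hence, for some $c>0$ and all large $k$,
$$\log\|F^k(z)\|\ge c\,(2N-1)^k .\tag{15}$$

Suppose that almost every trajectory starting in some ball around $z$ is bounded. By Fubini's theorem in polar coordinates, the same holds for almost every point of some segment $\Gamma$ with endpoint $z$. Given $\delta>0$, there is then an $R$ such that $\sup_k\|F^k\|^2\le R$ on a subset of $\Gamma$ of relative measure at least $1/(1+\delta)$.

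The Remez inequality [4, Theorem 5.1.1] states that a polynomial of degree at most $m$, bounded in modulus by $R$ on such a subset, is bounded on all of $\Gamma$ by
$$R\cosh\big(m\operatorname{arccosh}(1+2\delta)\big)\le Re^{2m\sqrt\delta}.$$
Apply it to $\|F^k\|^2$, whose degree is at most $2(2N-1)^k$. We obtain
$$2\log\|F^k(z)\|\le\log R+4\sqrt\delta\,(2N-1)^k .$$
For $\sqrt\delta<c/2$, this contradicts (15). ∎
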